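# One uncorrected count nearly matches the best weighting measure in the single-index model for recurrent events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouaziz, Geffray and Lopez estimate the index of a censored recurrent event process by rescaling it with Kaplan–Meier weights and integrating a least-squares criterion against a measure $w$. We ask how much this construction can gain over a regression on the raw number of events observed before one fixed time. We assume proportional means and a monotone pair correlation, which covers Poisson and frailty processes stopped by a terminal event. For every $w$, there is an explicit time at which the raw count gives asymptotic standard errors at most $5/4$ times as large, in all directions at once. The constant $5/4$ is sharp. With $k$ times it can be replaced by $1+1/(2k(k+1))$, and the worst-case excess variance is equivalent to $1/(3k^2)$. If the Kaplan–Meier weights are kept, the loss at a single time is unbounded, and we determine its exact logarithmic growth. The bound $5/4$ also holds for augmented Ghosh–Lin estimators.

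## 1. Introduction

Recurrent events such as hospital admissions or insurance claims are usually followed until a terminal event or a censoring time occurs. The effect of covariates is then often described through the mean number of events up to each time $t$. The statistician must decide how much each part of the follow-up should count. Early counts contain few events, while late counts are perturbed by deaths and by censoring.

Ghosh and Lin (2002) studied a Cox-type model for this mean. Cortese and Scheike (2026) recently derived the best censoring augmentation of their estimating equation, keeping its weighting over time. Bouaziz, Geffray and Lopez (2015), hereafter BGL, proposed a single-index model and made the weighting over time part of the procedure. They rescale the observed process to compensate for censoring, integrate a least-squares criterion against a measure $w$, and select $w$ by minimizing an estimated variance. Their theory does not say what the best measure is, or how much it achieves.

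In their model there is a much cruder competitor. Independent censoring changes the link function but not the index. One may therefore fix a time $t$, which we call a *landmark*, and apply the estimator of Ichimura (1993) to the number of events observed before $t$. No correction for censoring is made.

Comparisons between finitely many times and a whole trajectory go back to Sacks and Ylvisaker (1966); see also Ritter (1996) and Dette et al. (2017). For a fixed regular covariance of Brownian type, the loss with $k$ times is of order $k^{-2}$, with a constant depending on the model. For panel counts, Wellner et al. (2004) showed that simple estimators can be badly inefficient. In a special case our minimization is the variational problem of a Krein string, whose value is known to be governed, up to a constant factor, by one length scale (Kotani and Watanabe, 1982). We know of no earlier efficiency bound for landmarks that is uniform over the event rate and the laws of death and censoring.

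In this work we obtain such a bound, in the spirit of Hodges and Lehmann (1956). One raw count has efficiency at least $16/25$ relative to any given measure $w$, and this cannot be improved. Two and three raw counts guarantee $144/169$ and $576/625$. No fixed number of *rescaled* counts has a positive guarantee. The optimal weighting more than cancels the rescaling, and it typically requires a measure of infinite mass.

Section 2 presents the model and the estimators. Section 3 compares their asymptotic variances, and Section 4 gives two explicit examples. The two longer proofs are in the Appendix, Section 6.

## 2. Model assumptions and methodology

### 2.1 The recurrent event process

Let $N^*(t)$ count the recurrent events in $[0,t]$, none of which occurs after the terminal time $D>0$. Let $Z\in\mathbb R^d$ be the covariate vector and $C>0$ the censoring time. Write $G$ for the distribution function of $C$, and $\bar G(t)=P(C\ge t)$. The observed process is $N(t)=N^*(t\wedge C)$. We work on an interval $[0,\tau]$ with $\bar G(\tau)>0$; none of our constants depends on $\tau$.

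The first component of the index $\theta_0$ is one. Put $U=\theta_0'Z$, and let $X$ collect the last $d-1$ components of $Z-E[Z|U]$.

**Assumption 1.** The variable $C$ is independent of $(N^*,D,Z)$, and
$$\mu(t|Z):=E[N^*(t)|Z]=g(U)\,m(t).$$
The unknown baseline $m$ is continuous and strictly increasing, with $m(0)=0$. The unknown link $g$ is positive and differentiable, $g(U)$ is bounded, and $J=E[g'(U)^2XX']$ is finite and invertible.

**Assumption 2.** Given $Z$, the second factorial moment measure of $N^*$ is $g(U)^2\,\Gamma_Z(s,t)\,dm(s)\,dm(t)$. The pair correlation $\Gamma_z(s,t)$ is measurable, bounded, and symmetric in $(s,t)$. Moreover,

- (a) $\Gamma_z\ge1$;
- (b) $\Gamma_z$ is nondecreasing in each argument.

Part (a) says that counts in disjoint intervals are nonnegatively correlated. Part (b) says that the heterogeneity revealed by an event does not fade with time.

**The frailty model.** Let $\xi\ge0$ satisfy $E[\xi|Z]=1$, and let $D$ depend arbitrarily on $(Z,\xi)$. Suppose that, given $(Z,\xi,D)$, the process $N^*$ is Poisson with intensity
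$$g(U)\Lambda(t)\,dm(t),\qquad \Lambda(t)=\frac{\xi\, I(D>t)}{P(D>t|Z,\xi)}. \tag{2.1}$$
Then
$$\Gamma_Z(s,t)=E[\Lambda(s)\Lambda(t)|Z]=E\left[\frac{\xi^2}{P(D>s\wedge t|Z,\xi)}\,\Big|\,Z\right],$$
so Assumption 2 holds whenever this function is bounded. In particular, it holds for the Poisson and negative binomial designs simulated by BGL.

### 2.2 Estimation procedures

Set $d\nu=\bar G\,dm$ with $\nu(0)=0$, so that $E[N(t)|Z]=g(U)\nu(t)$. Define
$$\mathcal A=\Big\{a\in L^2(d\nu):\ a\ge0,\ \int a\,d\nu=1\Big\},\qquad B_a(t)=\int_t^\tau a\,d\nu .$$
Each $a\in\mathcal A$ gives a scalar response $\int a\,dN$ with conditional mean $g(U)$. We write $\|\cdot\|_2$ for the norm of $L^2(d\nu)$.

#### 2.2.1 The weighted estimators

The rescaled process is $Y(t)=\int_0^t dN/\bar G$. Let $w$ be a nonzero finite positive measure on $(0,\tau]$. The BGL estimator $\hat\theta(w)$ minimizes
$$\sum_{i=1}^n\int\big\{\hat Y_i(t)-\hat\mu_\theta(t,\theta'Z_i)\big\}^2dw(t),$$
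where $\hat Y$ uses the Kaplan–Meier estimator of $G$ and $\hat\mu_\theta$ is a nonparametric regression estimator. By Section 3.3 of BGL, the influence function of its free components is
$$\Sigma_w^{-1}\left\{\int\{Y(t)-\mu(t|Z)\}\nabla\mu(t,Z)\,dw(t)+\int\!\!\int_0^t\eta_{s-}\,E[\nabla\mu(t,Z)\,d\mu(s|Z)]\,dw(t)\right\}.$$
Here $\eta$ comes from the Kaplan–Meier expansion, $\Sigma_w=\int E[\nabla\mu\,\nabla\mu']\,dw$, and under Assumption 1, $\nabla\mu(t,Z)=g'(U)m(t)X$.

The second term vanishes because $E[X|U]=0$. By Fubini's theorem, the influence function is therefore
$$\ell(Z)\Big\{\int a\,dN-g(U)\Big\},\qquad \ell(Z)=J^{-1}g'(U)X, \tag{2.2}$$
with $a=a_w\in\mathcal A$ given by
$$a_w=\frac{W}{\bar G},\qquad W(s)=\pi([s,\tau]),\qquad d\pi=\frac{m\,dw}{\int m^2dw}. \tag{2.3}$$

#### 2.2.2 The landmark estimators

Let $\mathcal A_k$ be the set of functions in $\mathcal A$ of the form $\sum_{j=1}^k\alpha_jI_{[0,t_j]}$ with $\alpha_j\ge0$. A *$k$-landmark estimator* is Ichimura's unweighted least-squares estimator for the response $\sum_j\alpha_jN(t_j)$. Its influence function is (2.2), with the corresponding $a\in\mathcal A_k$.

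Multiplying the response by a constant does not change the estimator. For $k=1$ one simply uses $N(t_1)$.

#### 2.2.3 Asymptotic variances

Let $V(a)$ be the covariance matrix of (2.2), and let $R(a)=\operatorname{tr}V(a)$. Thus $R(a_w)$ is the criterion that BGL propose to minimize. Our results compare these matrices. We do not reprove the asymptotic representations, and we do not use the regularity conditions behind them. Trimming in $Z$ only changes $\ell$, whose form plays no role below.

Two events at times $s$ and $t$ are both observed with probability $\bar G(s\vee t)$. Hence
$$V(a)=E\left[\ell\ell'\Big\{g(U)\|a\|_2^2+g(U)^2\iint a(s)a(t)\gamma_Z(s,t)\,d\nu(s)d\nu(t)\Big\}\right], \tag{2.4}$$
where
$$\gamma_Z(s,t)=\frac{\Gamma_Z(s,t)}{\bar G(s\wedge t)}-1 .$$
Call a symmetric kernel *monotone* if it is bounded, nonnegative and nondecreasing in each argument. Under Assumption 2, $\gamma_Z$ is monotone.

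Put $\kappa=E[\|\ell\|^2g(U)]$ and $\bar g=E[\|\ell\|^2g(U)^2]/\kappa$. Taking traces in (2.4) gives
$$R(a)=\kappa\,\mathcal E(a),\qquad \mathcal E(a)=\|a\|_2^2+Q(a),\qquad Q(a)=\iint a(s)a(t)\bar\gamma(s,t)\,d\nu(s)d\nu(t), \tag{2.5}$$
where $\bar\gamma=E[\|\ell\|^2g(U)^2\gamma_Z]/\kappa$ is again monotone. Finally, let $R^*=\inf_wR(a_w)$.

## 3. Asymptotic results

### 3.1 The main lemma

The first term of (2.4) favours spreading $a$ over a long period, and the second favours concentrating it at early times. The following lemma controls both. Set
$$\rho_k=1+\frac1{2k(k+1)},$$
so that $\rho_1=5/4$, $\rho_2=13/12$ and $\rho_3=25/24$.

**Lemma 1.** *Let $a\in L^2(d\nu)$, of arbitrary sign, satisfy $\int a\,d\nu=1$.*

1. *For each $k\ge1$ there is $a_k\in\mathcal A_k$, depending only on $a$ and $\nu$, such that*
$$\|a_k\|_2\le\rho_k\|a\|_2\qquad\text{and}\qquad B_{a_k}\le\rho_k|B_a|\ \text{ on }[0,\tau].$$
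2. *Let $\tilde a\in\mathcal A$ satisfy $B_{\tilde a}\le\rho|B_a|$, and let $\gamma$ be a monotone kernel. If $a\ge0$, or if $\gamma$ depends only on $s\wedge t$, then*
$$\iint\tilde a(s)\tilde a(t)\gamma(s,t)\,d\nu(s)d\nu(t)\le\rho^2\iint a(s)a(t)\gamma(s,t)\,d\nu(s)d\nu(t).$$

The proof, given in Section 6.1, is constructive. For $k=1$ and $a\ge0$, the landmark $t_1$ is determined by
$$\nu(t_1)=\inf\left\{\frac{\nu(t)}{1-\frac54B_a(t)}:\ B_a(t)<\frac45\right\}. \tag{3.1}$$

### 3.2 Efficiency of the landmark estimators

We write $A\preceq A'$ when $A'-A$ is positive semidefinite.

**Theorem 2.** *Under Assumptions 1 and 2, for every measure $w$ and every $k\ge1$, there is $a_k\in\mathcal A_k$ such that*
$$V(a_k)\preceq\rho_k^2\,V(a_w).$$
*Its landmarks and coefficients depend only on $w$, $m$ and $G$. In particular, let $t_1$ be given by (3.1) with $a=a_w$. For every linear combination of the components of $\theta_0$, the estimator based on $N(t_1)$ has asymptotic standard error at most $5/4$ times that of $\hat\theta(w)$.*

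*Proof.* Take $a_k$ from Lemma 1(1) with $a=a_w$. For each value of $Z$, replacing $a_w$ by $a_k$ multiplies the first term in braces in (2.4) by at most $\rho_k^2$. The same holds for the second term, by Lemma 1(2). Multiply by $\ell\ell'$ and take expectations. ∎

In the frailty model, $\gamma_Z$ depends only on $s\wedge t$. The same proof then compares $a_k$ with any normalized response $\int a\,dN$, even when $a$ changes sign.

### 3.3 The optimal weighting and sharpness of the bound

**Proposition 3.** *Under Assumptions 1 and 2, $R$ attains its minimum on $\mathcal A$, and this minimum is $R^*$. Every minimizer satisfies, almost everywhere,*
$$a=(\lambda-f)_+,\qquad f(s)=\int\bar\gamma(s,t)a(t)\,d\nu(t),\qquad\lambda=R^*/\kappa, \tag{3.2}$$
*and is therefore nonincreasing. If $\int_{(0,\tau)}dG/m=\infty$, no finite measure $w$ attains $R^*$.*

The rescaling gives more weight to late events. By (3.2), an optimal weighting removes all of this increase. The integral condition holds, for instance, when $G$ and $m$ both have a finite positive derivative at zero.

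*Proof.* Since $Q\ge0$ on $\mathcal A$, a minimizing sequence is bounded in $L^2(d\nu)$. The set $\mathcal A$ is weakly closed. The form $Q$ is weakly continuous on bounded sets, because its kernel is bounded. Hence a minimizer $a$ exists. Put $\lambda=\mathcal E(a)$.

Differentiating along segments in $\mathcal A$ gives
$$\int(a+f)\tilde a\,d\nu\ge\int(a+f)a\,d\nu=\lambda\qquad(\tilde a\in\mathcal A).$$
Thus $a+f\ge\lambda$ almost everywhere, with equality where $a>0$. So $a=(\lambda-f)_+$, and $f$ is nonnegative and nondecreasing.

Take the left-continuous version of $a$. Then $\bar G(s)a(s)=\pi^*([s,\tau])$ for a finite measure $\pi^*$ on $(0,\tau]$. The finite measures $dw_\delta=I_{[\delta,\tau]}\,d\pi^*/m$ satisfy $a_{w_\delta}\to a$ boundedly as $\delta\downarrow0$. Therefore $R^*=\kappa\lambda$.

Finally, suppose that a finite $w$ is optimal. The function $a_w$ is left-continuous, hence nonincreasing on $(0,\tau]$, and $a_w(0+)=W(0)>0$. So $W(t)\le W(0)\bar G(t)$, which means that
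$$\pi((0,t))\ge W(0)P(C<t)\qquad(0<t\le\tau).$$
Integrating over the level sets of the decreasing function $1/m$ gives $\int d\pi/m\ge W(0)\int_{(0,\tau)}dG/m$. The left-hand side is finite by (2.3). ∎

Define the worst-case loss with $k$ landmarks by
$$c_k=\sup\ \frac{\inf_{a\in\mathcal A_k}R(a)}{R^*},$$
where the supremum is over all horizons and distributions satisfying Assumptions 1 and 2.

**Theorem 4.** *We have $c_k\le\rho_k^2$ for all $k$. Moreover,*
$$c_1=\frac{25}{16}\qquad\text{and}\qquad\lim_{k\to\infty}k^2(c_k-1)=\frac13 .$$
*Both equalities remain true if the supremum is restricted to uncensored Poisson processes stopped by an independent terminal event.*

*Proof.* The inequality follows from Theorem 2.

For the lower bounds we use the following construction. Fix $g$ and the law of $Z$. Let $\psi$ be bounded, right-continuous and nondecreasing on $[0,\tau]$, with $\psi(0)=0$. In (2.1), take $m(t)=t$, $\xi=1$ and $C>\tau$, and let $D$ be independent of $Z$ with $1/P(D>t)=1+\psi(t)/\bar g$. Then
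$$\nu(t)=t,\qquad\bar\gamma(s,t)=\psi(s\wedge t). \tag{3.3}$$

Choose $\tau>1$ and $\psi(t)=\frac23I(t\ge1)$, so that $\mathcal E(a)=\|a\|_2^2+\frac23B_a(1)^2$. A landmark $t\le1$ gives $\mathcal E=1/t\ge1$. A landmark $t>1$ gives
$$\mathcal E=\frac1t+\frac23\Big(1-\frac1t\Big)^2=\frac58+\frac23\Big(\frac1t-\frac14\Big)^2\ge\frac58 .$$
On the other hand, let $a=2/5$ on $[0,1]$ and $a=3/(5(\tau-1))$ afterwards. Then
$$\mathcal E(a)=\frac25+\frac9{25(\tau-1)}.$$
Letting $\tau\to\infty$ and using Proposition 3, we obtain $c_1\ge(5/8)/(2/5)=25/16$.

The limit is proved in Section 6.2. ∎

### 3.4 The cost of the rescaling

A Dirac mass $w=\delta_t$ uses the rescaled count $Y(t)$ in place of $N(t)$. Its loss is governed by the variance-to-mean ratio
$$\mathcal D=\frac{E[\|\ell\|^2\operatorname{Var}(Y(\tau)|Z)]}{E[\|\ell\|^2E(Y(\tau)|Z)]}.$$
The next result does not need Assumption 2(b).

**Theorem 5.**

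1. *Under Assumptions 1 and 2(a),*
$$\inf_{0<t\le\tau}R(a_{\delta_t})\le\Big(1+\frac12\log\mathcal D\Big)R^*.$$
2. *For every $d_0>1$ there is a sequence of censored Poisson models with $\mathcal D\to d_0$ along which, for every $k$,*
$$\inf_{w\text{ with }k\text{ support points}}R(a_w)\ \ge\ \frac{1+\frac12\log d_0-o(1)}{k}\,R^*.$$

*In particular, the bound in (1) is sharp for every value of $\mathcal D$.*

*Proof.* (1) Put $K(s,t)=E[\|\ell\|^2\operatorname{Cov}(Y(s),Y(t)|Z)]/\kappa$. As in (2.4),
$$K(s,t)=\int_0^{s\wedge t}\frac{dm}{\bar G}+\int_0^s\!\!\int_0^t\bar\gamma\,dm\,dm,\qquad \mathcal E(a_w)=\iint K\,d\pi\,d\pi .$$
Since $\bar\gamma\ge0$, we have $K(s,t)\ge K(s\wedge t,s\wedge t)$ and $K(t,t)\ge m(t)$. Let
$$r=\inf_t\mathcal E(a_{\delta_t})=\inf_t\frac{K(t,t)}{m(t)^2},$$
so that $1\le r\,m(\tau)\le\mathcal D$. With $\phi(x)=\max(x,rx^2)$, we get $K(s,t)\ge\phi(m(s\wedge t))$. Fubini's theorem gives
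$$\mathcal E(a_w)\ge\int W^2\phi'(m)\,dm .$$
Since $\int W\,dm=1$, the Cauchy–Schwarz inequality yields
$$\frac1{\mathcal E(a_w)}\le\int_0^{m(\tau)}\frac{dx}{\phi'(x)}=\frac1r\Big(1+\frac12\log\big(r\,m(\tau)\big)\Big)\le\frac1r\Big(1+\frac12\log\mathcal D\Big).$$

(2) Take $\tau=d_0$, $D>\tau$, and a Poisson process with $m(t)=\varepsilon t$. Let $\bar G(t)=1$ on $[0,1]$ and $\bar G(t)=1/(2t)$ on $(1,\tau]$. The kernel $\bar\gamma$ does not depend on $\varepsilon$, and $\int_0^tdm/\bar G=\varepsilon\phi_0(t)$ with $\phi_0(t)=\max(t,t^2)$. Hence $\mathcal D\to d_0$ as $\varepsilon\downarrow0$.

The constant function $a=1/\nu(\tau)$, which corresponds to the raw count $N(\tau)$, gives
$$\frac{R^*}{\kappa}\le\frac1{\nu(\tau)}+O(1)=\frac{1+o(1)}{\varepsilon(1+\frac12\log d_0)}.$$
Now let $w$ be supported on $s_1<\dots<s_k$. Put $s_0=0$, and let $W_j$ be the value of $W$ on $(s_{j-1},s_j]$. As $\phi_0$ is convex and vanishes at zero, $\phi_0(s_j)-\phi_0(s_{j-1})\ge\phi_0(s_j-s_{j-1})\ge(s_j-s_{j-1})^2$. Also $\varepsilon\sum_jW_j(s_j-s_{j-1})=1$. Therefore
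$$\mathcal E(a_w)\ge\varepsilon\sum_jW_j^2(s_j-s_{j-1})^2\ge\frac1{\varepsilon k}.\qquad∎$$

### 3.5 Adaptive choice of the landmark

Write $R_t=R(I_{[0,t]}/\nu(t))$. Fix $\varepsilon>0$ and a grid $0<s_0<\dots<s_M=\tau$ with
$$\nu(s_{i+1})\le(1+\varepsilon)\nu(s_i),\qquad\nu(s_0)\le\kappa/R_\tau .$$
The required size of the grid is logarithmic in $\nu(\tau)R_\tau/\kappa$, which is the analogue of $\mathcal D$ for $N(\tau)$.

**Proposition 6.** *Under Assumptions 1 and 2, let $\hat t$ minimize over this grid a consistent estimator of $R_t$. With probability tending to one,*
$$R_{\hat t}\le(1+\varepsilon)\tfrac{25}{16}R^*.$$
*If $R_t$ has a unique minimizer on the grid, the estimator based on $N(\hat t)$ has the same limit law as the estimator based on that minimizer.*

*Proof.* If $t<s_0$, then $R_t\ge\kappa/\nu(t)\ge R_\tau$. If $s_i\le t\le s_{i+1}$, moving the landmark from $t$ to $s_i$ multiplies $\|a\|_2^2$ by at most $1+\varepsilon$. It also decreases $B_a$, so by Lemma 1(2) it does not increase $Q$. Thus $\min_iR_{s_i}\le(1+\varepsilon)\inf_tR_t$, and Theorem 2 bounds the right-hand side. As the grid is finite, $\hat t$ minimizes $R_t$ on it with probability tending to one. Both claims follow. ∎

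### 3.6 The case of a known link

We now consider the Ghosh–Lin model, in which $g=\exp$ and $\theta_0$ is unrestricted. We assume that $G$ is continuous. Put $\bar z=E[Ze^U]/E[e^U]$ and redefine
$$\ell(Z)=E[e^U(Z-\bar z)(Z-\bar z)']^{-1}(Z-\bar z),$$
assuming that this matrix is finite and invertible. Let $\mathcal F_t$ be generated by $Z$ and the history of the recurrent and terminal events up to $t$. Let $M^C(t)=I(C\le t)+\log\bar G(t\wedge C)$ be the censoring martingale.

Insert a bounded time weight $a$, of arbitrary sign and with $\int a\,d\nu=1$, in the optimally augmented equation of Cortese and Scheike (2026, equation (11)). The corresponding influence function is $\ell(Z)\Psi_a$, where
$$\Psi_a=\Phi_a-\int_0^\tau\frac{\Phi_a-E[\Phi_a|\mathcal F_t]}{\bar G(t)}\,dM^C(t),\qquad\Phi_a=\int a\bar G\,(dN^*-e^Udm).$$
Denote its covariance by $V^{\rm aug}(a)$. The choice $a=I_{[0,t]}/\nu(t)$ gives their own estimator, with follow-up cut at time $t$.

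**Proposition 7.** *In the frailty model (2.1), with independent censoring and bounded $\Gamma$, for every such weight $a$ there is a time $t_1$ with*
$$V^{\rm aug}\big(I_{[0,t_1]}/\nu(t_1)\big)\preceq\tfrac{25}{16}\,V^{\rm aug}(a).$$
*The constant is sharp.*

*Proof.* Given $(Z,\xi)$ and $D>t$, the past of $N^*$ is independent of $D$. Hence $E[\Lambda(s)|\mathcal F_t,\xi]=\Lambda(t)$ for $s\ge t$, and $\hat\Lambda_t=E[\Lambda(s)|\mathcal F_t]$ does not depend on $s\ge t$. It follows that
$$\Delta_t:=\Phi_a-E[\Phi_a|\mathcal F_t]=\int_{(t,\tau]}a\bar G\,(dN^*-e^U\hat\Lambda_t\,dm).$$
Given $(\mathcal F_t,\xi,D)$, the future of $N^*$ is Poisson. Therefore
$$E[\Delta_t^2|Z]=e^U\int_t^\tau a^2\bar G\,d\nu+e^{2U}\iint_{(t,\tau]^2}a(s)a(s')\,h_t(s\wedge s')\,d\nu(s)d\nu(s'),$$
where
$$h_t(s)=\Gamma_Z(s,s)-E[\hat\Lambda_t^2|Z]=E[(\Lambda(s)-\hat\Lambda_t)^2|Z].$$
This function is nonnegative and nondecreasing in $s\ge t$.

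Let $\chi=\delta_0+d(1/\bar G)$. Conditioning on the uncensored data and using the martingale isometry for $M^C$, we get $E[\Psi_a^2|Z]=\int E[\Delta_t^2|Z]\,d\chi(t)$. Since $\chi([0,s))=1/\bar G(s)$, the matrix $V^{\rm aug}(a)$ has the form (2.4) with the kernel
$$\int_{[0,s\wedge s')}h_t(s\wedge s')\,d\chi(t).$$
This kernel is monotone and depends only on $s\wedge s'$. Lemma 1 now applies as in the proof of Theorem 2.

Without censoring, $V^{\rm aug}$ is given by (2.4) itself. The example in the proof of Theorem 4 then shows sharpness. ∎

## 4. Two explicit examples

We first consider a Poisson process of constant intensity $g(U)$. Let $D$ and $C$ be independent exponential variables, independent of everything else, whose rates add up to one. Here we may take $\tau=\infty$, and (2.5) holds with
$$d\nu=e^{-t}dt,\qquad\bar\gamma(s,t)=\bar g\,(e^{s\wedge t}-1).$$
The constant $\bar g$ is a weighted mean number of observed events per subject.

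Let $q>0$ solve $q(q+1)=\bar g$. The function $a(t)=(1+q)e^{-qt}$ satisfies $a+f=1+q$, with $f$ as in (3.2). Thus $\mathcal E(\tilde a)=1+q+\mathcal E(\tilde a-a)\ge1+q$ for every $\tilde a\in\mathcal A$ of finite risk, and $a$ is optimal. The total count gives $\mathcal E=1+\bar g$, and the landmark $t$ gives
$$\mathcal E=\frac1{1-e^{-t}}+\bar g\,\frac{\sinh t-t}{\cosh t-1}.$$
Table 1 is computed from these formulas. It shows that the position of the landmark matters: counting all events can be arbitrarily inefficient.

**Table 1.** Ratio $(R/R^*)^{1/2}$ for two estimators based on a single raw count.

| $\bar g$ | 2 | 12 | 90 | $\to\infty$ |
|---|---|---|---|---|
| Total count | 1.22 | 1.80 | 3.02 | $\infty$ |
| Count at $t=\sqrt{3/\bar g}$ | 1.05 | 1.06 | 1.07 | $(4/3)^{1/4}$ |

The second example shows that Assumption 2(b) cannot be dropped from Theorem 2. Take $m(t)=t$, with neither death nor censoring. Divide the follow-up into consecutive blocks of lengths $2,4,\dots,2^M$. On each block, multiply the Poisson intensity $g(U)$ by an independent nonnegative variable of mean one and variance one. Assumption 2(a) holds.

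For any $t$, some block covers at least a third of $[0,t]$, so every landmark gives $\mathcal E\ge\bar g/9$. The function equal to $2^{-j}/M$ on block $j$ is of the form $a_w$, and it gives $\mathcal E\le M^{-2}+\bar g/M$. The ratio is unbounded as $M\to\infty$.

## 5. Conclusion

Under proportional means and a monotone pair correlation, the rescaling, the integration over time and the optimal choice of $w$ together reduce the asymptotic root mean squared error of the best raw count by at most one fifth. This bound is sharp, and it does not depend on the event rate or on the laws of death and censoring. Part of the benefit of optimizing $w$ consists in undoing the rescaling, which can by itself cause an unbounded loss.

These comparisons are made within families of time-weighted estimators, and not with the semiparametric information bound. Theorem 2 does not cover nonproportional means, nor in general the joint model in which one frailty multiplies both the event intensity and the death hazard. The exact value of $c_k$ for fixed $k\ge2$ remains open.

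## 6. Appendix

Throughout this section we use the time scale $x=\nu(t)\in[0,L]$, where $L=\nu(\tau)$. Then $d\nu$ becomes Lebesgue measure, and monotone kernels remain monotone.

### 6.1 Proof of Lemma 1

**Part (1).** Let $b=|B_a|$. This function is continuous and nonnegative, with $b(0)=1$ and $b(L)=0$. For $0\le y<1$, define
$$\sigma(y)=\sup_{0<x\le L}\frac{y-b(x)}x .$$
The function $\sigma$ is finite and convex, with $\sigma(0)=0$ and $\sigma(y)\ge y/L$. It is therefore continuous and strictly increasing. By construction,
$$y-\sigma(y)x\le b(x)\qquad(0\le x\le L). \tag{6.1}$$

*Step 1: a bound on the integral of $\sigma$.* Let $s\ge0$. If $\sigma(y)>s$, then for some $x$,
$$1-y<1-b(x)-sx\le\int_0^x(a-s)\le\int_0^L(a-s)_+ .$$
So the set $\{y:\sigma(y)>s\}$ has length at most $\int_0^L(a-s)_+$. Integrating over $s\ge0$ gives
$$2\int_0^1\sigma(y)\,dy\le\|a\|_2^2. \tag{6.2}$$

*Step 2: a polygon below $b$.* Put $\varepsilon=1/(2k^2+2k+1)$ and
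$$y_j=1-\varepsilon(2j^2+2j+1),\qquad\sigma_j=\sigma(y_j),\qquad 0\le j\le k.$$
Thus $1/\rho_k=y_0>\dots>y_k=0$. For $1\le j\le k$, let
$$x_j=\frac{y_{j-1}-y_j}{\sigma_{j-1}-\sigma_j}.$$
Convexity of $\sigma$ gives $0<x_1\le\dots\le x_k$, and $x_k=y_{k-1}/\sigma_{k-1}\le L$. Define
$$p=\sum_{j=1}^k(\sigma_{j-1}-\sigma_j)I_{[0,x_j]}.$$
Set $x_0=0$ and $x_{k+1}=L$. On $(x_j,x_{j+1}]$, telescoping gives $p=\sigma_j$ and $B_p(x)=y_j-\sigma_jx$. Hence $B_p(0)=1/\rho_k$, and $B_p\le b$ by (6.1). Furthermore,
$$\|p\|_2^2=\sum_{j=1}^kx_j(\sigma_{j-1}^2-\sigma_j^2)=\sum_{j=1}^k(y_{j-1}-y_j)(\sigma_{j-1}+\sigma_j). \tag{6.3}$$

*Step 3: a quadrature inequality.* We claim that
$$\sum_{j=1}^k(y_{j-1}-y_j)\{\sigma(y_{j-1})+\sigma(y_j)\}\le2\int_0^1\sigma(y)\,dy. \tag{6.4}$$
The function $\sigma$ is a positive mixture of the functions $y\mapsto(y-u)_+$ with $0\le u<1$. Both sides of (6.4) are linear in $\sigma$, so it suffices to treat one such function. The right-hand side is then $(1-u)^2$.

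If $u\ge y_0$, the left-hand side is zero. If $y_j\le u\le y_{j-1}$, it equals
$$(y_0-u)^2+(y_{j-1}-u)(u-y_j).$$
Write $1-u=\varepsilon z$. The right-hand side minus the left-hand side is
$$\varepsilon^2\big\{z^2-(z-1)^2-4j^2+(z-2j^2-1)^2\big\}=\varepsilon^2(z-2j^2)^2\ge0 .$$
This proves (6.4).

By (6.2)–(6.4), $\|p\|_2\le\|a\|_2$. The function $a_k=\rho_kp$ has all the required properties. For $k=1$ we have $x_1=\frac45/\sigma(\frac45)$, which is (3.1).

**Part (2).** Suppose first that $a\ge0$. Let $h$ be bounded, nonnegative and nondecreasing. Each nonempty set $\{h>r\}$ is an interval ending at $L$, so
$$\int h\tilde a=\int_0^\infty\!\!\int_{\{h>r\}}\tilde a\,dx\,dr\le\rho\int ha .$$
Apply this first to $h=\gamma(x,\cdot)$ for each $x$. Then apply it to $h(x)=\int\gamma(x,y)a(y)\,dy$, which is nonnegative and nondecreasing. The result follows.

Suppose next that $\gamma(x,y)=\psi(x\wedge y)$. For every integrable function $e$,
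$$\iint e(x)e(y)\psi(x\wedge y)\,dx\,dy=\int_0^\infty\Big(\int_{\{\psi>r\}}e\Big)^2dr. \tag{6.5}$$
The inner integral is the value of $B_e$ at a point that does not depend on $e$. The result now follows from $B_{\tilde a}^2\le\rho^2B_a^2$. ∎

### 6.2 Proof of the limit in Theorem 4

**Upper bound.** Let $a=(\lambda-f)_+$ be a minimizer from Proposition 3, so that $0\le a\le\lambda=\mathcal E(a)$. We round $a$ by means of a randomly shifted grid, a standard device in quantization. Set
$$\eta=k^{-3},\qquad\delta=k^{-1/2},\qquad j_k=1+\Big\lfloor\frac{\log(1/\eta)}{\log(1+\delta)}\Big\rfloor,\qquad r=k-1-j_k .$$
Then $r/k\to1$. We take $k$ large enough that $r\ge1$.

*Step 1: the partition.* Let $\mathcal I=\{a\ge\eta\lambda\}$, a possibly empty initial interval, and let $u=\sqrt{a/\lambda}$. For $\zeta\in[0,1)$, partition $\mathcal I$ according to the values of the two integers
$$\Big\lfloor\frac{\log(a/(\eta\lambda))}{\log(1+\delta)}\Big\rfloor\qquad\text{and}\qquad\lfloor ru+\zeta\rfloor .$$
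Both are monotone in $x$, and they take at most $j_k$ and $r+1$ values respectively. So the cells are intervals, and there are at most $j_k+r=k-1$ of them.

Let $\tilde a$ equal the average of $a$ on each cell of positive length, and equal $a$ elsewhere. Put $e=\tilde a-a$. Then $e$ has integral zero on each cell, and $|e|\le\delta a$.

*Step 2: the size of $e$.* On a given cell, $q_0=(\lfloor ru+\zeta\rfloor+\frac12-\zeta)/r$ is constant. Let $q$ be the point nearest to $q_0$ in the closed interval spanned by the values of $u$ on that cell. Then $|u-q|\le|u-q_0|$ and $q\le(1+\delta)u$ on the cell. Hence
$$(a-\lambda q^2)^2=\lambda^2(u+q)^2(u-q)^2\le\lambda(2+\delta)^2\,a\,(u-q_0)^2 .$$
The cell average is the best constant approximation in $L^2$, so
$$\|e\|_2^2\le\lambda(2+\delta)^2\int_{\mathcal I}a\,(u-q_0)^2 .$$
For fixed $x$, the average of $(u-q_0)^2$ over $\zeta\in[0,1)$ is $1/(12r^2)$. Since $\int a=1$, we can fix $\zeta$ such that
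$$\|e\|_2^2\le\frac{\lambda(2+\delta)^2}{12r^2}. \tag{6.6}$$

*Step 3: the risk of $\tilde a$.* We have $a+f=\lambda$ on $\mathcal I$, while $e$ vanishes outside $\mathcal I$ and has integral zero. Therefore
$$\mathcal E(\tilde a)=\lambda+\|e\|_2^2+Q(e).$$
Let $h(x)=\int\bar\gamma(x,y)e(y)\,dy$. For $x<x'$ in the same cell, monotonicity of $\bar\gamma$ and $|e|\le\delta a$ give
$$|h(x')-h(x)|\le\delta\{f(x')-f(x)\}=\delta\,|e(x')-e(x)|.$$
On a cell $S$ of length $|S|>0$, it follows that
$$\int_Seh=\frac1{2|S|}\iint_{S^2}\{e(x)-e(x')\}\{h(x)-h(x')\}\,dx\,dx'\le\delta\int_Se^2 .$$
Summing over the cells yields $Q(e)\le\delta\|e\|_2^2$.

*Step 4: the tail.* Outside $\mathcal I$ we have $\tilde a<\eta\lambda$. Replace this part by the function with the same integral that equals $\eta\lambda$ on an interval immediately following $\mathcal I$ and vanishes afterwards. The resulting function is nonincreasing with at most $k$ positive values, so it belongs to $\mathcal A_k$.

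This change moves mass to earlier times. By Lemma 1(2) with $\rho=1$, it does not increase $Q$. It increases the squared norm by at most $\eta\lambda$. Combining this with Step 3 and (6.6), we obtain
$$c_k\le1+\frac{(1+\delta)(2+\delta)^2}{12r^2}+\eta=1+\frac{1+o(1)}{3k^2}.$$

**Lower bound.** Fix $v>0$. Use the construction (3.3) with $L=2v+1$, and put
$$\psi(x)=\frac{2(x\wedge v)}{1+(x\wedge v)},\qquad a(x)=\frac1{\{1+(x\wedge v)\}^2}.$$
Then $a\in\mathcal A$, and $B_a(x)=1/(1+x)$ on $[0,v]$. Consequently
$$f(x)=\int_0^xB_a\,d\psi=\int_0^{x\wedge v}\frac{2\,dy}{(1+y)^3}=1-a(x).$$
For every $\tilde a\in\mathcal A$, identity (6.5) now gives
$$\mathcal E(\tilde a)=1+\|\tilde a-a\|_2^2+Q(\tilde a-a)\ge1+\int_0^v(\tilde a-a)^2 . \tag{6.7}$$
In particular, $R^*=\kappa$.

We use Zador's theorem in dimension one (Graf and Luschgy, 2000, Theorem 6.2). For a finite measure on $\mathbb R$ with compactly supported density $\varphi$,
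$$\lim_{k\to\infty}k^2\inf_{\#F\le k}\int\operatorname{dist}(s,F)^2\varphi(s)\,ds=\frac1{12}\Big(\int\varphi^{1/3}\Big)^3 .$$
Apply it to the image under $a$ of Lebesgue measure on $[0,v]$. For this measure,
$$\int\varphi^{1/3}=\int_0^v|a'(x)|^{2/3}dx=2^{2/3}\frac v{1+v}.$$
A function in $\mathcal A_k$ takes at most $k+1$ values. Hence (6.7) implies
$$\liminf_{k\to\infty}k^2(c_k-1)\ge\frac13\Big(\frac v{1+v}\Big)^3 .$$
Letting $v\to\infty$ completes the proof. ∎
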